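# Quadratic Word Equations with a Linear Side: Shortest Solutions Have Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A word equation is quadratic if no variable occurs more than twice, and a side is linear if no variable is repeated in it. Yonemoto proved that satisfiable quadratic equations with a linear side have accepting Nielsen paths of polynomial length. One step can double the length of a solution, so this bounds solutions only exponentially. We ask how large the substitutions along such paths have to be. We show that every satisfiable quadratic equation of size $N$ with a linear side has a solution of length $N^{O(1)}$. This covers all regular equations, and proves the polynomial-length conjecture of Robson and Diekert for single equations with a linear side. For the same class, any two equations in one strongly connected component of the Nielsen graph are joined by a path whose composed substitution has polynomial size. If variables may occur three times, shortest solutions can be exponentially long even when one side is linear.

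## 1 Introduction

A word equation $U=V$ is a pair of words over constants and variables. A solution $h$ assigns words of constants to the variables so that $h(U)=h(V)$. Its length is $|h(U)|$, and the size of the equation is $N=|U|+|V|$. Our results concern single equations, with empty values allowed and no further constraints.

Satisfiability is decidable by Makanin's theorem [9]. Its complexity is closely tied to the length of shortest solutions: Plandowski and Rytter [10] showed that an exponential bound on this length gives membership in NP.

**Occurrence restrictions and known lengths.** For quadratic systems, Robson and Diekert [12] conjectured that shortest solutions have polynomial length. An equation is *regular* if both sides are linear. Day, Manea, and Nowotka [4] proved a quadratic bound for regular equations whose variables appear in the same order on both sides. Day and Manea [3] proved that Nielsen graphs of regular equations have polynomial diameter, and Yonemoto [13] extended this to quadratic equations with a linear side. These two results give exponential bounds on solutions. To our knowledge, no polynomial bound was known for all regular equations.

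| Class | Earlier bound | This work |
|---|---|---|
| Regular-ordered | $O(N^2)$ [4] | |
| Regular | $2^{N^{O(1)}}$, from [3] | $N^{O(1)}$ |
| Quadratic with a linear side | $2^{O(N^{12})}$, from [13] | $N^{O(1)}$ |

*Table 1. Upper bounds on the length of a shortest solution of a satisfiable equation.*

**The size of a path.** The diameter of a Nielsen graph counts steps. A path also composes the substitutions $x\mapsto yx$ of its steps, and a short path can have an exponentially large composite. We ask whether this growth can be avoided by choosing the path well. For accepting paths, this is the question of how long solutions must be.

**Theorem 1.** *Every satisfiable quadratic word equation of size $N$ with a linear side has a solution of length $N^{O(1)}$.*

Thus the solution itself, written out in full, is an NP certificate. The proof does not use the diameter bounds of [3, 13]. The exponent is independent of the alphabet. It is very large, and we do not compute it.

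Quadraticity cannot be dropped.

**Proposition 2.** *There are satisfiable equations of size $O(n)$ with a linear side and at most three occurrences of each variable, all of whose solutions have length at least $2^n-1$.*

To see this, take distinct constants $a,\#_1,\dots,\#_n$ and the equation
$$a\,\#_1\,x_1x_1\,\#_2\cdots x_{n-1}x_{n-1}\,\#_n\;=\;x_1\#_1\,x_2\#_2\cdots x_n\#_n .$$
It is solved by $x_i=a^{2^{i-1}}$. In any solution $h$, the right occurrence of $x_i$ starts before the left ones. Hence the first letter $\#_k$ of the solution word comes from the constant on the left. With $s_k=|h(x_1\cdots x_k)|$, this gives $s_k\ge 2s_{k-1}+1$.

**Why the growth can be avoided.** We pass to conjugacy equations and use moves that rearrange many variables at once. Each move changes the length of a shortest solution by at most a polynomial factor, so we can afford only a constant number of them. A few moves create linearly many copies of a small pattern, which we call a handle. With these handles, a few more moves rearrange a constant fraction of the variables as we wish, up to a two-valued ambiguity. A constant number of rounds therefore leads to an equation known to have a short solution.

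**Structure of the Nielsen graph.** The same bound holds inside the strongly connected components (SCCs) described in [13].

**Theorem 3.** *Let $E$ be a quadratic equation of size $N$ with a linear side, and let $H,K$ lie in one SCC of its Nielsen graph. Then some path from $H$ to $K$ has a composed substitution $\theta$ with $|\theta(x)|\le N^{O(1)}$ for every variable $x$.*

**Related work.** Lysenok and Myasnikov [8] proved a polynomial bound for quadratic equations in free groups. Their transformations introduce inverses, so they do not give solutions in a free monoid. Length bounds for other subclasses of quadratic word equations appear in [5].

Several of our tools have known sources. Our diagrams are the cylinder diagrams of Kontsevich and Zorich [6], and transposition exchanges the two directions of a square-tiled surface. The exceptional reversals and the two-valued ambiguity are suggested by the classifications in [6, 1], although we use neither theorem. Treating some variables as constants follows [13]. The pairing of interleaved transpositions is as in Christie [2], and the sweep in Section 4.4 was inspired by the economical surface decomposition of [7]. We also adapt arguments of Rauzy [11] and of [4], at the places indicated.

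**Organization.** Section 2 introduces diagrams and their basic transformations. Section 3 derives Theorem 1 from three lemmas and proves two of them. Section 4 proves the third. Section 5 proves Theorem 3, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Words and permutations

A variable is *shared* if it occurs once on each side. We write $u\sim u'$ if the word $u'$ is a cyclic shift of $u$. This holds exactly when $uz=zu'$ for some $z$ in the free group, and then $z$ can be chosen as a word of length at most $|u|$.

Permutations are composed from right to left. A permutation with one cycle is *cyclic*, and we identify it with a cyclic word. We write $c|Y$ for the permutation obtained by deleting the elements outside $Y$ from the cycles of $c$. If $\rho$ is supported in a nonempty set $Y$, then
$$(\rho c)|Y=\rho\,(c|Y),\qquad (c\rho)|Y=(c|Y)\,\rho .\tag{1}$$
If moreover $c$ is cyclic, every cycle of $\rho c$ and of $c\rho$ meets $Y$.

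### 2.2 Diagrams

A *diagram* $D$ on a finite set $X$ of variables is a set of *equations*, each consisting of a top row and a bottom row. Rows are nonempty cyclic words over $X$. Every variable occurs exactly once among the top rows and once among the bottom rows. A diagram with one equation is a *scheme*.

Let $t(e)$ and $b(e)$ be the successors of $e$ in its top and bottom rows. The *type* of $D$ is the permutation $\sigma=b^{-1}t$. A variable is *fixed* if $t(e)=b(e)$. Two schemes of the same type have the form $A=(t,b)$ and $\rho A=(\rho t,\rho b)$. The support of $\rho$ consists of the variables whose predecessors differ in the two schemes.

We regard each variable as an arc from the equation containing it at the bottom to the equation containing it at the top. The diagram is *connected* if this digraph is strongly connected.

Constants enter through *gap words* $T_e,B_e$, inserted after $e$ in its top and bottom rows. A *solution* is a family of words $x_e$ such that, in every equation,
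$$\prod_{e\text{ in the top row}}x_eT_e\ \sim\prod_{e\text{ in the bottom row}}x_eB_e .$$
Its *size* is $\sum_e|x_eT_e|$. Let $\mu(D)$ be the least size of a solution, or $\infty$ if there is none.

Two diagrams on $X$ are *equivalent with factor $K$* if they have the same type and
$$\mu(D)\le K\mu(D'),\qquad \mu(D')\le K\mu(D)$$
for all gap words over all alphabets. They are *equivalent* if this holds for some finite $K$. We write $D\approx D'$ when $K$ is bounded by a fixed polynomial in $|X|$. Every argument below composes $\approx$ only a bounded number of times.

### 2.3 Restriction and padding

If $Y\subseteq X$ meets every row, the *restriction* $D|Y$ is obtained by deleting the other variables. Each row of $D$ splits into *blocks*, each consisting of a variable of $Y$ and the deleted variables following it.

**Lemma 4.** *Suppose $D|Y$ is equivalent to $D_0$ with factor $K$. Let $D'$ be obtained by arranging the blocks of $D$ as prescribed by $D_0$. Then $D$ and $D'$ are equivalent with factor $K$.*

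*Proof.* Since the types agree, the permutations of $D_0$ are $\rho(t|Y)$ and $\rho(b|Y)$ for some permutation $\rho$ of $Y$. Those of $D'$ are $\rho t$ and $\rho b$, so the type is preserved. Given a solution of $D$ or $D'$, absorb the values of the variables outside $Y$ into the gap words and apply the hypothesis. ∎

A *padding* of $D$ replaces each variable $e$, in both its rows, by the same *run* $e_1\cdots e_ke$, where $k\ge0$ and the $e_i$ are new. The new variables are fixed. We give them empty gap words, so $\mu$ is unchanged. Conversely, if $Y$ meets every row and contains all nonfixed variables, then $D$ is a padding of $D|Y$.

### 2.4 Transposition and collapse

An *alignment* of $D$ is a permutation $v$ that maps each top row onto the bottom row of the same equation and satisfies $vt=bv$. The *transpose* has one equation for each cycle $(e_1\cdots e_r)$ of $v$, with
$$\text{top row }(e_1\cdots e_r),\qquad\text{bottom row }(b^{-1}e_1\cdots b^{-1}e_r).$$
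Its type is $b^{-1}v^{-1}bv=\sigma$, and it has the alignment $b^{-1}$. Every aligned diagram arises as a transpose, since $v$ and $b$ can be read off from it. Both diagrams are connected exactly when $b$ and $v$ generate a transitive group.

**Lemma 5.** *An aligned diagram on $X$ is equivalent to its transpose with factor $4|X|$.*

*Proof.* We have $a_1\cdots a_r\sim c_1\cdots c_r$ exactly when there are words $z_i$, with $z_0=z_r$, such that $a_iz_i=z_{i-1}c_i$ for all $i$. These relations multiply to a conjugacy. Conversely, if $a_1\cdots a_rz=zc_1\cdots c_r$, take $z_i=a_{i+1}\cdots a_r\,z\,c_1\cdots c_i$. We can thus ensure $|z_i|\le3|a_1\cdots a_r|$.

Consider the relations
$$x_{v^{-1}e}\,T_{v^{-1}e}\,y_e=y_{b^{-1}e}\,B_{b^{-1}e}\,x_e\qquad(e\in X).\tag{2}$$
Read along the cycles of $b$, they can be solved for $y$ exactly when $x$ solves $D$. Read along the cycles of $v$, they can be solved for $x$ exactly when $y$ solves the transpose. The length bound gives the factor. ∎

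Let $D^+$ be a padding of a diagram $D$ on $X$, with an alignment $v$. Let $R$ be an equation, called the *root*, whose bottom row in $D^+$ meets every cycle of $v$. Cut these cycles before each variable of that row, and call the pieces *strands*. The first variables of the strands form the bottom row of $R$, and the last variables form its top row.

**Lemma 6.** *Suppose every strand contains exactly one variable of $X$, which we use as its name. Let $A$ be the scheme obtained from $R$ by replacing each variable by the name of its strand. Then $D$ and $A$ are equivalent, with a factor polynomial in the number of variables of $D^+$.*

*Proof.* Let $t,b$ refer to $D^+$, and let $s(\omega)$ be the name of the strand of $\omega$. Consider a strand $\omega_0,\dots,\omega_l$ with name $e=\omega_i$. All its other variables are fixed.

For $j<i$ we have $v(b\omega_j)=v(t\omega_j)=b\omega_{j+1}$, which is not in the bottom row of $R$. Hence $b\omega_0,\dots,b\omega_i$ lie on one strand. For $i\le j<l$ we have $v(t\omega_j)=b\omega_{j+1}=t\omega_{j+1}$, so $t\omega_i,\dots,t\omega_l$ lie on one strand. Thus
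$$b_A(e)=s(be),\qquad t_A(e)=s(te)=b_A(\sigma e).$$
So $A$ has type $\sigma$, and $v|X$ is an alignment of $A$.

The transpose of $A$ has permutations $v|X$ and $(v|X)\sigma^{-1}$. The transpose of $D^+$ has permutations $v$ and $v\sigma^{-1}$, and all its rows meet $X$. In both transposes, the bottom row containing $e\in X$ is paired with the top row containing $s(be)$. By (1), the second is a padding of the first. Now apply Lemma 5 twice. ∎

**Lemma 7.** *For every connected diagram $D$ there is a scheme $A$ with $D\approx A$.*

*Proof.* Choose a root $R$. For each equation $C\ne R$, choose an entering arc $i_C$ and a leaving arc $o_C$, so that following the $i_C$ backwards, or the $o_C$ forwards, leads to $R$.

Take a new symbol $e'$ for each variable $e$, and define words $P_e,Q_e$ by recursion along these two trees. If $C\neq R$ has bottom row $(o\,f_1\cdots f_k)$ and top row $(i\,g_1\cdots g_l)$, where $i=i_C$ and $o=o_C$, put
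$$P_i=o\Big(\prod_j f_j'P_{f_j}f_j\Big)o'P_o,\qquad Q_o=Q_i\,i\Big(\prod_j g_j'Q_{g_j}g_j\Big)i'.\tag{3}$$
All other $P_e,Q_e$ are empty. The substitution $e\mapsto e'P_eQ_ee$ turns both rows of $C$ into the cyclic word $P_iQ_o$. It turns the bottom row of $R$ into $\prod e'P_ee$ and the top row into $\prod e'Q_ee$. Each of these two words contains every symbol once, so they form a scheme $A^+$.

Regard every position of every word $e'P_eQ_ee$ as a separate variable. This gives a padding of $D$ with $O(|X|^2)$ variables. Align each $C\ne R$ by identifying the two copies of $P_iQ_o$, and align $R$ arbitrarily. The occurrences of a symbol $e$ or $e'$ then form one strand. It runs from $R$ along arcs $i_C$, through $e$, and back along arcs $o_C$.

By Lemma 6, $A^+$ is equivalent, with a polynomial factor, to the padding $e\mapsto e'e$ of $D$. The primed variables are fixed, so $D\approx A^+|X$. ∎

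## 3 Proof of the main theorem

### 3.1 Proof outline

The *total length* of a scheme with gap words is the number of variables plus the lengths of all gap words. We first reduce the problem to schemes.

**Lemma 8.** *Suppose every solvable scheme has a solution of size polynomial in its total length. Then Theorem 1 holds.*

We prove Lemma 8 in Section 3.2. Next we find an equivalent scheme with a short solution, without any control of the factor.

**Lemma 9.** *Let a solvable scheme have total length $N$. One can substitute words of length at most $N$ for some of its variables so that the resulting scheme is equivalent to one having a solution of size $N^{O(1)}$ for the same gap words.*

We prove Lemma 9 in Section 3.3. The last lemma supplies the missing control, and we prove it in Section 4.

**Lemma 10.** *If two schemes $A,A'$ are equivalent, then $A\approx A'$.*

*Proof of Theorem 1.* Apply Lemma 9 to a solvable scheme of total length $N$. By Lemma 10, the equivalence obtained has factor $N^{O(1)}$. Hence the scheme has a solution of size $N^{O(1)}$, and Lemma 8 applies. ∎

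### 3.2 Reduction to schemes

*Proof of Lemma 8.* Let $V$ be linear, and let $h$ be a shortest solution of $U=V$.

*Removing nonshared variables.* Join two positions of the solution word if they carry the same letter of the two occurrences of a variable. The components are paths or cycles. Each contains the position of a constant, since otherwise it could be deleted. So there are at most $N$ components.

Orient the edges of shared variables from $V$ to $U$. They form directed paths, and an edge of a variable repeated in $U$ joins the final positions of two such paths. Hence a component has at most one edge of this kind. It also has at most one letter of a variable occurring only once. So the nonshared variables have total length at most $2N$. We substitute their values.

Now consider a satisfiable equation with $n\ge1$ variables, all shared, and at most $c$ constants on each side, where $n,c=O(N)$. We show by induction that it has a solution of length at most $nQ$, for a suitable $Q=N^{O(1)}$. For $n=1$, cancellation leaves a conjugacy $ux=xu'$, so length $O(c)$ suffices. Let $n\ge2$, and fix a solution $h$.

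*Reducible equations.* Suppose that, for some $0<k<n$, the first $k$ variables of the two sides form the same set. Cut after the $k$th variables to get $U_1U_2=V_1V_2$. By symmetry, $h(U_1)=h(V_1)w$, where $|w|$ is the difference between the numbers of constants in $U_1$ and $V_1$. The equations $U_1=V_1w$ and $wU_2=V_2$ have disjoint variables and at most $c$ constants per side. Induction applies to both.

*Normalizing the ends.* Assume the equation is not reducible, and cancel common leading constants. Suppose one side begins with a nonempty maximal constant word $u$ and the other with a variable $x$. If $|h(x)|<|u|$, substitute the value of $x$, cancel it, and use induction. Otherwise substitute $x\mapsto ux$ and cancel $u$. Treat the right ends in the same way. These steps cost $O(c)$ letters. Both sides now begin and end with variables.

*Reaching a conjugacy.* We follow Rauzy's standardization [11] and keep track of its cost. Let $x_1$ begin $U$. At stage $i$, the variable $x_i$ begins one side. Let $S_i$ be the set of variables of the other side up to and including $x_i$. If $x_i$ ends that side, stop.

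Otherwise let $x_{i+1}$ be the member of $S_i$ that is rightmost on the side beginning with $x_i$. Write the other side as $W_ix_{i+1}\cdots x_i\cdots$, substitute $x_i\mapsto W_ix_i$, and cancel $W_i$. This rotates the prefix before $x_i$. It preserves irreducibility, and it preserves satisfiability because a further rotation undoes it.

By irreducibility, $S_{i+1}\supsetneq S_i$, so the process stops. The set $S_i$ still fills a prefix of the side beginning with $x_{i+1}$, so $x_{i+2}\notin S_i$. Hence the $x_i$ are distinct, and $W_i$ contains no $x_j$ with $j\ge i$. The composed substitution is therefore simply $x_i\mapsto W_ix_i$. It multiplies lengths by at most $n+1$.

The final equation has the form $zU'=V'z$, up to exchanging sides. It is solvable exactly when $U'\sim V'$ is, with $z$ no longer than the value of $U'$. This is a scheme of total length $O(N)$, and the hypothesis provides $Q$. ∎

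### 3.3 An equivalent scheme with a short solution

*Proof of Lemma 9.* Let the scheme $A$ have $n$ variables and $c\ge1$ gap letters in each row; the case $c=0$ is trivial. Write a shortest solution on a circle, with both rows placed on it. Let $f$ send each position in the bottom occurrence of a variable to the corresponding position in its top occurrence. A cycle of $f$ could be deleted, so $f$ partitions the positions into $c$ paths.

An interval $J$ *slides* for $k$ steps if each of $J,fJ,\dots,f^{k-1}J$ lies within one bottom occurrence. The following claim is a form of [4, Lemma 10]:

> No nonempty interval $J$ slides for $k\ge1$ steps with $f^kJ=J\pm|J|$.

Take a shortest such $J$. If two of $J,\dots,f^kJ$ overlapped, their offset $d$ would satisfy $0<|d|<|J|$. A subinterval of the earlier one of length $|d|$ would be a shorter example. So they are disjoint. Delete from the variables the letters with bottom positions in $J,\dots,f^{k-1}J$. The top row loses $fJ,\dots,f^kJ$. Since $J$ and $f^kJ$ are adjacent and carry the same word, we obtain a shorter solution. This proves the claim.

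*Cutting the variables.* Call a position *near* if it is within distance $c$ of a bottom gap letter or of the first or last position of a bottom occurrence. There are $N^{O(1)}$ near positions. We may assume that some position is not near and that some variable is longer than $c$, since otherwise the solution is already short. A *zone* is a maximal interval of near positions. A *loop* is a segment of a path of $f$ whose two ends lie in the same zone. There are $N^{O(1)}$ loops.

Among any $c+1$ consecutive positions, two lie on one path, say $p$ and $q=f^kp$. By the claim, the interval $I$ with ends $p,q$ does not slide for $k$ steps. So some interval $f^jI$ with $j<k$ is not within one bottom occurrence, and hence lies in a zone. The segment from $f^jp$ to $f^jq$ is a loop, and one of its steps enters $q$.

Every step $p\to fp$ corresponds to a letter of a variable. For every step of every loop, put a cut after this letter, allowing repeated cuts. We have just seen that any $c+1$ consecutive letters of a variable receive a cut. Substitute the values of the variables without cuts, and let $Y$ be the set of the others.

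For $e\in Y$, split $x_e$ into pieces ending at its cuts, and extend the last piece to the end of $x_e$. The pieces have length at most $2c+1$. They form a solution $(x_\omega)$ of a padding $A^+$ of $A|Y$.

Each cut has a bottom position $p$ and a top position $fp$. Every zone, and every position that is not near, receives equally many cuts in the two rows. Matching them in order gives an alignment $v$ of $A^+$.

Unroll the circle. Let $y_\omega$ be the free group element read from the end of $x_{v^{-1}\omega}T_{v^{-1}\omega}$ in the top row to the end of the matched piece $x_\omega$ in the bottom row. Then (2) holds in the free group.

Let $Z$ consist of $Y$, $vY$, and the pieces whose cut has a near bottom position. Then $|Z|\le N^{O(1)}$, and $y_\omega=1$ for $\omega\notin Z$. Every cycle of $v$ meets $Z$, since otherwise it would give a cycle of $f$. Hence the transpose $M^+$ of $A^+$ is a padding of $M=M^+|Z$.

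*Shortening the padding.* Display each equation of $M^+$ as a cyclic array of columns, with $\omega$ above $b^{-1}\omega$. Attach the word $x_\omega$ to this column. A column is *plain* if neither entry is first or last in its run. At most $4|Z|$ columns are not plain. For a plain column, (2) says only that its word equals the word of the preceding column.

View each column as an arc from the run of its lower entry to the run of its upper entry. In this digraph on $|Z|$ vertices, every indegree equals the corresponding outdegree. Delete directed cycles of plain columns as long as possible. The rest decomposes into simple cycles, each containing a column that is not plain. So at most $4|Z|^2$ columns remain.

Each run has lost equally many upper and lower entries, none of them first or last. The remaining arrays therefore form another aligned padding of $M$, which is the transpose of a connected diagram $D$. The relations (2) still hold, so the words of the remaining columns solve $D$. This solution has size $N^{O(1)}$.

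By Lemma 7, there is a scheme $A'\approx D$, and it also has a solution of size $N^{O(1)}$. All its variables outside $Y$ are fixed and have empty gap words. Finally, padding, Lemma 5, and $D\approx A'$ show that $A|Y$ and $A'|Y$ are equivalent. ∎

## 4 Bounding the equivalence factor

### 4.1 Proof outline

A scheme is *reduced* if it has no fixed variable. It is a *reversal* if $b=t^{-1}$.

A *handle* is a tuple of five variables whose restriction has
$$\text{bottom row }(h_0h_1h_2h_3h_4),\qquad\text{top row }(h_0h_3h_2h_1h_4).$$
Its *intervals* are the closed intervals from $h_0$ to $h_4$ in the two full rows. Its *support* is the set of variables occurring in either interval. It *avoids* $Y$ if its support is disjoint from $Y$. Handles are *disjoint* if their intervals are disjoint in each row. A variable then lies in at most two supports.

The *flip* of a handle is $\varphi=(h_1h_3)(h_2h_4)$. The scheme $\varphi A$ is obtained by exchanging the blocks of $h_1$ and $h_3$ in both rows, where blocks refer to the restriction to the handle. It has the handle $(h_0,h_3,h_2,h_1,h_4)$, with the same support and flip. Handles disjoint from the flipped one are unaffected.

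We derive Lemma 10 from four lemmas, proved in Sections 4.3–4.5.

**Lemma 11.** *A reversal on at least five variables is equivalent to no other scheme.*

**Lemma 12.** *There is $\delta>0$ with the following property. If $A$ is a reduced scheme on $n$ variables, $n$ is sufficiently large, and $A$ is not a reversal, then $A\approx A'$ for a scheme $A'$ with at least $\delta n$ disjoint handles.*

**Lemma 13.** *Let a scheme $A$ on $n$ variables have $k$ disjoint handles avoiding a nonempty set $Y$. Let $S$ be any scheme with $S|Y=A|Y$ and at most $k$ further variables. If $\rho$ is supported in $Y$ and $\rho S$ is a scheme equivalent to $S$ with factor $K$, then $A$ and $\rho A$ are equivalent with factor $Kn^{O(1)}$.*

**Lemma 14.** *Let $A$ and $\rho A$ be schemes, with $\rho$ supported in $Y$. Suppose $A$ has $|Y|+1$ disjoint handles avoiding $Y$, and let $\varphi$ be the flip of any one of them. Then $A\approx\rho A$ or $A\approx\varphi\rho A$.*

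We also use a fact proved in Lemma 16: two schemes of the same type are related by $\approx$ if they differ only in the placement of fixed variables.

*Proof of Lemma 10.* The last fact settles the case in which all variables are fixed. Otherwise, the restrictions of $A$ and $A'$ to the nonfixed variables are equivalent, since $A$ and $A'$ are paddings of them. By the same fact and Lemma 4, it suffices to treat these restrictions. So assume both schemes are reduced.

Up to renaming, there are finitely many pairs with a bounded number $n$ of variables, so we may assume $n$ is large. By Lemmas 11 and 12, we may assume that both schemes have $k=\lceil\delta n\rceil$ disjoint handles.

*Correcting one variable.* Keep $A'=(t',b')$ as the target. In a scheme $(t,b)$ of the same type, call $f$ *correct* if $b^{-1}f=b'^{-1}f$. Equivalently, $t^{-1}f=t'^{-1}f$.

Let $f$ be incorrect. Then $g=b\,b'^{-1}f$ is a different incorrect variable. Multiplying both permutations on the left by $(f\,g)$ makes $f$ correct and splits each row into two cycles. Each of these four cycles contains an incorrect variable, because $t'$ and $b'$ are cyclic.

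For any two nontrivial bipartitions of a set, some pair of elements is separated by both. Transposing such a pair of incorrect variables makes both rows cyclic again. Thus $f$ can be corrected by a permutation supported on at most four incorrect variables.

*Installing handles of the target.* Let $k'=\lfloor k^2/(100n)\rfloor$. Take the $k'$ handles of $A'$ with the smallest supports, and let $W$ be the union of these supports. Then $|W|\le 2nk'/k\le k/50$.

Correct all variables of $W$ by a permutation $\rho$, and let $Y$ be the union of $W$ and the support of $\rho$. Since $|Y|\le k/10$, more than $|Y|$ handles of $A$ avoid $Y$. Lemma 14 gives a scheme $A_1\approx A$ in which all of $W$ is correct. Hence $A_1$ has the chosen $k'$ handles, with the same intervals as in $A'$.

*Correcting the rest.* Correct the remaining variables in batches of $\lfloor(k'-1)/4\rfloor$. This gives schemes $A_1,\dots,A_r=A'$ with $r=O(1)$. We have $A_{i+1}=\rho_iA_i$, where $\rho_i$ moves fewer than $k'$ variables and none in $W$.

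Fix one of the $k'$ handles. Its flip $\varphi$ commutes with every $\rho_i$. By Lemma 14, each of $A_i,\varphi A_i$ is related by $\approx$ to one of $A_{i+1},\varphi A_{i+1}$. Therefore
$$A\approx A'\quad\text{or}\quad A\approx\varphi A'.$$

*Removing the flip.* In the second case, $A'$ is equivalent to $\varphi A'$. If no scheme is equivalent to a flip of itself, this case never occurs.

Otherwise, fix once and for all a scheme $S_0$ and a handle of $S_0$ whose flip gives an equivalent scheme. Its size and the factor are absolute constants, so we may assume that $k'$ exceeds its number of variables. Rename its handle to be our chosen handle of $A'$. Lemma 13, with $Y$ the five variables of this handle and $S=S_0$, gives $A'\approx\varphi A'$. Thus $A\approx A'$ in every case. ∎

### 4.2 Dissections and profiles

A *dissection* of a scheme $A=(t,b)$ on $X$ is a sequence of cyclic words
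$$W_0=b,\ W_1,\dots,W_k,\ W_{k+1}=t\qquad(k\le|X|),$$
each without repeated variables. We require that, along the words containing it, each variable changes its successor at most once and its predecessor at most once.

A dissection defines a diagram $D^+$ with variables $(e,i)$ for $e\in W_i$ and $i\le k$. The *bottom copy* of $W_j$ replaces $e$ by $(e,j)$. The *top copy* replaces $e$ by $(e,i)$, where $i<j$ is the last earlier index with $e\in W_i$. For $1\le j\le k$, equation $j$ consists of the two copies of $W_j$. The root consists of the top copy of $W_{k+1}$ and the bottom copy of $W_0$.

Identify $e\in X$ with $(e,i)$, where $W_i$ is the last word containing $e$ before its successor changes. If the successor never changes, choose any $(e,i)$.

**Lemma 15.** *All variables of $D^+$ outside $X$ are fixed. If $X$ meets every row, then $A\approx D^+|X$.*

*Proof.* Suppose $e$ has the same successor $f$ in $W_i$ and in the next word $W_j$ containing $e$. Then $f$ occurs in no word between them, as its predecessor would change twice. So $(e,i)$ is followed by $(f,i)$ in both rows.

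Align equation $j$ by identifying the two copies of $W_j$, and align the root arbitrarily. The pairs with first entry $e$ form one strand, and Lemma 6 applies. ∎

Partition $X$ into nonempty $\sigma$-invariant sets $X_1,\dots,X_k$. Let $\sigma_j$ agree with $\sigma$ on $X_j$ and fix everything else. Suppose every permutation
$$c_j=b\,\sigma_1\cdots\sigma_j\qquad(0\le j\le k)$$
is cyclic. Then the list $c_0|X_1,\dots,c_{k-1}|X_k$ is a *profile* of $A$.

The *sum* of schemes on disjoint sets is obtained by opening their bottom rows, concatenating them, and taking the union of their types. Multiply this bottom row on the right by a permutation supported in one summand, which keeps that summand's row cyclic. By (1), this only rearranges the corresponding segment. Hence the sum is a scheme, and profiles of the summands, concatenated in any order, form a profile of it.

**Lemma 16.** *Let $A,A'$ have the same type. If they have profiles that agree up to order, then $A\approx A'$. In particular, $A\approx A'$ if $A|Y=A'|Y$ for a nonempty set $Y$ containing all nonfixed variables.*

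*Proof.* The words $c_0,\dots,c_k$ form a dissection. Identify $e\in X_j$ with $(e,j-1)$. The rows of $D^+|X$ are then $c_{j-1}|X_j$ and $(c_{j-1}|X_j)\sigma_j$, paired according to their indices. So $D^+|X$ depends only on the profile and the type, and Lemma 15 handles equal profiles.

Each entry of a profile is the bottom row of a scheme of type $\sigma_j$. The sum of these schemes has every reordering as a profile, which proves the first claim. For the second, partition $X$ into $Y$ and singletons. ∎

Together with Lemma 4, this gives an operation that we call *moving*. Take any proper subset of the variables of a restriction $A|Y$ that consists of fixed variables of $A|Y$. We may remove these variables, with their blocks, and reinsert them in any order directly before any remaining variables of $Y$, in the same way in both rows. The result is related to $A$ by $\approx$.

When the type is an involution, write $\bar p=\sigma p$, and let $[p,q]$ denote the cyclic word $(p\,q\,\bar p\,\bar q)$. Note that $[p,q]=[q,\bar p]=[\bar p,\bar q]$. The only other such word on these variables is its *opposite* $[p,\bar q]$. A profile is *simple* if all its entries are singletons or of this form.

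**Lemma 17.** *Let $S$ be a scheme whose type is an involution.*

1. *$S$ has a simple profile, which may start with any $[p,q]$ that is a restriction of its bottom row.*
2. *Given a simple profile of another scheme of this type, starting with $[p,q]$, there is $S'\approx S$ having this profile, except that the first entry may be replaced by its opposite.*

*Proof.* (1) Multiplication on the right by $(p\,\bar p)(q\,\bar q)$ acts as
$$(p\,I\,q\,J\,\bar p\,K\,\bar q\,L)\ \longmapsto\ (p\,K\,\bar q\,J\,\bar p\,I\,q\,L),\tag{4}$$
so it keeps a permutation cyclic. As long as transpositions of $\sigma$ remain unused, two of them are interleaved in this way. Otherwise an innermost one would split off a cycle from the final product, which is the cyclic permutation $t$. So we can choose the entries greedily.

(2) Apply (4) to $(p\,q\,r\,s\,\bar p\,\bar q\,\bar r\,\bar s)$, starting either with $p,q$ or with $p,s$. This gives two profiles of one scheme:
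$$[p,q],\,[r,s]\qquad\text{and}\qquad[p,s],\,[q,r].\tag{5}$$
By taking sums and using Lemma 16, we can apply (5) to any number of disjoint pairs of entries in one round.

A simple profile pairs up the transpositions of $\sigma$. Given two pairings, colour the transpositions black and white so that both pair black with white. The pairings then differ by a permutation of the white elements. Every permutation is a product of two involutions, so two rounds of (5) produce the desired pairing.

Since $[q,r]=[\bar q,\bar r]$, applying (5) forwards and then backwards replaces $[p,q],[r,s]$ by $[p,\bar q],[r,\bar s]$. Two more rounds therefore correct the wrong entries in pairs, using the first entry if one is left over. ∎

### 4.3 Reversals

*Proof of Lemma 11.* Let $A$ have variables $\mathbb Z/n$, with $t(e)=e+1$ and $b(e)=e-1$. Fix a set $S$ of four variables and a permutation $\pi$ of $S$. For $e\in S$, let $T_e=B_{\pi(e)+1}$ be a single letter, using four different letters. Let all other gap words be empty.

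Suppose $A$ has a solution, written on a circle. The layouts of the two rows are mirror images. So a reflection $\alpha$ of the circle maps each top occurrence onto the bottom occurrence of the same variable, and maps the position of $T_e$ to that of $B_{e+1}$. Let $\beta$ reverse each top occurrence of a variable. Where defined, $\beta\alpha$ preserves letters.

Start at $T_e$ and apply $\alpha,\beta,\alpha,\dots$ as long as possible. The walk ends at $T_{\pi(e)}$, and reversing it shows that $\pi^2=1$. Draw $\alpha$ by parallel chords inside the circle and $\beta$ by nested arcs outside it. Walks for different cycles of $\pi$ are disjoint curves, and their ends can be joined to infinity without crossings. Hence $\pi$ is not the pair of diagonals of the 4-cycle $t|S$.

Now let $A'=(t',b')$ be equivalent to $A$. It is solved by empty words whenever the four letters have the same cyclic order in both rows. The corresponding permutations $\pi$ form a coset of the group generated by $t'|S$. All four satisfy $\pi^2=1$, so they are the four reflections of this 4-cycle.

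Two of these reflections are the two pairings of adjacent vertices of $t'|S$. Neither is the pair of diagonals of $t|S$, so $t|S$ and $t'|S$ have the same diagonals.

Since $S$ was arbitrary, the same chords cross in $t$ and in $t'$. Neighbours are the pairs whose chord crosses no other, so $t'=t^{\pm1}$. Symmetrically, $b'=b^{\pm1}$. The common type is $t^2$. If $t'=t^{-1}$, then $b'=t^{-3}\ne t^{\pm1}$, as $n\ge5$. Hence $A'=A$. ∎

### 4.4 Creating handles

We use the following observation about distinct variables $p,q$ of a reduced scheme.

> (∗) After possibly replacing $q$ by a variable lying between $p$ and $q$ in both rows, some variable $y$ lies strictly between $p$ and $q$ in exactly one row.

Indeed, $t(p)\ne b(p)$, so by symmetry $t(p)\ne q$. Either $y=t(p)$ works, or we replace $q$ by $t(p)$ and take $y=b(p)$.

*Proof of Lemma 12.* We proceed in four steps.

*Step 1: a diagram with many equations.* Start with $b$ and process the cycles of $\sigma$ one after another. For a cycle $(e_1\cdots e_m)$, multiply on the right successively by $(e_1e_2),\dots,(e_{m-1}e_m)$. The final product is $t$.

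Since $A$ is reduced, there are at least $n/2$ multiplications. Each splits a cycle or merges two, and we start and end with one cycle. So there are $k\ge n/4$ splits. When $(e_je_{j+1})$ causes a split, record the new cycle that contains $e_j$. It does not contain $e_{j+1}$.

At that moment, each variable $e$ among $e_1,\dots,e_j$ and the earlier cycles is sent to $t(e)$, and this never changes again. Every other variable $e\ne e_{j+1}$ is still sent to $b(e)$. Hence, in the recorded cycles, the successor of $e$ can only change from $b(e)$ to $t(e)$, and its predecessor only from $b^{-1}e$ to $t^{-1}e$. With $b$ and $t$, the recorded cycles therefore form a dissection.

A recorded cycle is the first in which its variable $e_j$ is followed by $t(e_j)$, so its top copy meets $X$. A row missing $X$ consists of fixed variables, so it is both a top row and a bottom row. It would thus be the top row of the root and, having $n$ entries, also its bottom row. This is impossible because $t\ne b$.

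Lemma 15 now gives $D\approx A$, with a root and equations $1,\dots,k$. Every arc between nonroot equations leads to a larger index.

*Step 2: fixed variables or swaps.* A *swap* is a pair of variables appearing consecutively as $\alpha\beta$ on top and as $\beta\alpha$ at the bottom. We find a scheme related to $D$ by $\approx$ that has a restriction with $\Omega(n)$ fixed variables, or a restriction consisting of $\Omega(n)$ disjoint swaps.

Each nonroot vertex of the digraph of $D$ has two *ports*, for entering and leaving arcs. Let $H$ be a minimal set of arcs meeting all $2k$ ports, and let $a$ ports have degree one in $H$. By minimality, an arc at a port of larger degree has its other end at a port of degree one. Thus $2(2k-a)\le a$. So at least $a-k\ge k/3$ vertices have degree one at both ports; call them *thin*.

Go through the thin vertices. *Discard* one, removing its two arcs from $H$, whenever all ports of the remaining vertices stay covered. The two neighbours of a discarded vertex along these arcs are not thin, so they are never discarded.

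Call an arc of the final $H$ *solitary* if both its ends are ports of degree one. Every remaining thin vertex meets a solitary arc. Hence there are at least $k/9$ solitary arcs or at least $k/9$ discarded vertices.

Apply the construction of Lemma 7 to $D$. For remaining vertices, choose $i_C,o_C$ in the final $H$. For discarded vertices, use their two removed arcs. These choices lead to the root because indices increase along arcs. Discarded vertices are leaves of both trees. We read off two facts about $A^+$ from (3).

- Let $e$ be solitary. Between $e$ and $e'$, the bottom row contains only symbols of other arcs leaving the tail of $e$ and of arcs leaving discarded vertices. None of these arcs is solitary. The same holds at the top, with entering arcs. So $e$ is fixed in the restriction to the solitary arcs and their primed symbols. This remains true in $A^+|X$ when each $e'$ is replaced by the last variable of its run.
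- Let $C$ be discarded. Apart from primed symbols, only arcs leaving $C$ lie between $o_C$ and $i_C$ at the bottom, and only arcs entering $C$ lie between $i_C$ and $o_C$ at the top. So the restriction to these pairs consists of swaps.

*Step 3: from swaps to fixed variables.* Suppose we have $\Omega(n)$ swaps. By Lemma 11, the current scheme is not a reversal. Hence three variables have the same cyclic order in both rows.

They divide each row into three intervals. All but at most six swaps lie within one top interval and one bottom interval. So, for two consecutive variables $p,q$ of the three, at least a third of these swaps lie outside both intervals from $p$ to $q$. Keep only those swaps.

Take $y$ from (∗). In the restriction to the kept swaps and $p,q$, the variable $p$ is fixed. Moving $p$ puts one occurrence of $y$ directly before any swap we choose. The other occurrence stays in place; if it lies inside a swap, drop that swap.

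Let $m=\Omega(n)$ swaps remain, and put $r=\lceil m/2\rceil$. Number them $(\alpha_j,\beta_j)$ in bottom order. By choosing the start of the numbering and the new place of $p$, arrange that $y$ directly precedes swap $1$ at the bottom and directly follows swap $r$ at the top. Restrict to the swaps and $y$.

The further restriction to the $\alpha_j$ has $m$ alignments $v$, which we view as permutations of the indices. On average, $r(m-r)/m$ indices $j>r$ satisfy $v(j)\le r$. Fix an alignment with at least that many. Drop all swaps in cycles of $v$ that miss $\{1,\dots,r\}$, and renumber the indices above $r$. Then $v$ is still an alignment, and $\Omega(n)$ indices exceed $r$.

Transpose this restriction using Lemmas 4 and 5. For each cycle of $v$ we obtain an equation with
$$\text{top row }\prod_j\alpha_j\beta_j,\qquad\text{bottom row }\prod_j\alpha_{j-1}\beta_j,$$
where $j$ runs through the cycle. In addition, $y$ follows $\beta_r$ on top and precedes $\beta_1$ at the bottom.

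Let $C_j$ be the equation containing $\beta_j$. The arcs $\alpha_{r-1},\dots,\alpha_1,y$ form a closed walk
$$C_r\to C_{r-1}\to\cdots\to C_1\to C_r$$
through all equations. So the restriction to these arcs and all $\beta_j$ is connected. In it, $\beta_i$ is fixed whenever $v(i)>r$ and $i\ne r$.

Lemma 7 turns this restriction into a scheme of the same type. By Lemma 4, we obtain a scheme on $X$ having a restriction with $\Omega(n)$ fixed variables.

*Step 4: from fixed variables to handles.* Let the restriction to $Y$ have $\Omega(n)$ fixed variables $p$. Apply (∗) to each $p$ and its successor $q$ in this restriction, and add the new $q$ to $Y$ if necessary. Then $p$ stays fixed, and some $y_p\notin Y$ lies in exactly one of its two blocks.

By symmetry, assume this is the top block for at least half of the $p$, and keep those. The $y_p$ are distinct. Join $p$ to the variable of $Y$ whose bottom block contains $y_p$. This graph has no loops and outdegree at most one, so it is 3-colourable. Keep a colour class containing at least a third of the $p$.

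Moving these variables puts the $y_p$ in any desired cyclic order on top and does not change their bottom order. Group them in consecutive fives at the bottom, and choose the top order that makes every group a handle. This gives $\Omega(n)$ disjoint handles. ∎

### 4.5 Using handles

*Proof of Lemma 13.* By (1), $\rho A$ is a scheme. Use one handle for each further variable of $S$, and identify that variable with its $h_1$. Let $Y_0$ consist of $Y$ and the variables $h_0,h_3,h_4$ of these handles.

In $A|Y_0$, each $h_0$ and each $h_3$ is fixed. The bottom block of $h_0$ contains $h_1$, and so does the top block of $h_3$. Moving $h_0$ and $h_3$ therefore places the two occurrences of $h_1$ independently. We obtain $A^*\approx A$ whose restriction to $Y$ and the variables $h_1$ is $S$.

By Lemma 4, $A^*$ and $\rho A^*$ are equivalent with factor $K$. By (1), $\rho A^*$ and $\rho A$ have the same restriction to $Y$ and the variables $h_4$. They also have the same blocks for $Y_0$, and their restrictions to $Y_0$ have the same type. Moving the variables $h_0,h_3$ back gives $\rho A^*\approx\rho A$. ∎

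*Proof of Lemma 14.* Let $(h_0,\dots,h_4)$ be the handle with flip $\varphi$, and put $Y_1=Y\cup\{h_0,\dots,h_4\}$. In $A|Y_1$, the handle occupies consecutive places in both rows. So the type of this restriction contains the transpositions $(h_0h_2)$ and $(h_1h_3)$.

Suppose the type has a cycle $(e\,f\,g\cdots)$ of length at least three. Insert a new variable $y$ directly after $e$ at the bottom and directly after $f$ at the top. The cycle is replaced by $(e\,f)(y\,g\cdots)$. After at most $|Y|$ insertions, we obtain a scheme $S$ whose type is an involution. Nothing has been inserted inside the handle.

By (1), $\rho S$ is a scheme. By Lemma 17(1), it has a simple profile starting with $[h_0,h_1]$. The handle is consecutive, so replacing this entry by its opposite gives a profile of $\varphi\rho S$. Lemmas 17(2) and 16 show that $S\approx\rho S$ or $S\approx\varphi\rho S$. Now apply Lemma 13 with $Y_1$ and the other $|Y|$ handles. ∎

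This completes the proofs of Lemma 10 and Theorem 1.

## 5 Structure of the Nielsen graph

A Nielsen step erases a leading variable, cancels equal leading symbols, or *extends* a leading variable $x$. If the other side begins with a different symbol $y$, the extension substitutes $x\mapsto yx$ and cancels the leading $y$. For quadratic equations, no step increases the size. Yonemoto [13, Section 4] proved that, for a quadratic equation with a linear side, the SCCs are exactly the reachability classes under extensions of shared variables.

*Proof of Theorem 3.* Assume $H\ne K$, and take a path of shared extensions from $H$ to $K$. Replace every occurrence of a constant or nonshared variable by its own new constant. Insert a further new constant, called a marker, after each occurrence of a shared variable. The path lifts to the new equation: whenever a variable is moved, move its marker in the next step.

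Let the lifted path lead from $(U,V)$ to $(U',V')$. These equations have size at most $2N$. The words $U'$ and $V'$ begin differently, have only variables in common, and contain no two adjacent variables. For some word $P$, the composed substitution satisfies
$$\theta(U)=PU',\qquad\theta(V)=PV',\qquad\theta(x)\text{ ends with }x\text{ for all }x.\tag{6}$$

*Shortening the substitution.* Regard all symbols in the images as constants. In $(U,V)$, replace $x$ by $\theta(x)$ if $|\theta(x)|\le2N$. Otherwise replace it by a new variable followed by the last $2N$ symbols of $\theta(x)$. The two sides now end with $U'$ and $V'$. Deleting these suffixes leaves a satisfiable regular equation of size $O(N^2)$. By Theorem 1, some substitution of polynomial size satisfies (6). From now on, $\theta$ denotes this substitution.

*Recovering a path.* We maintain an equation $(U_1,V_1)$ and a substitution $\eta$ such that
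$$\eta(U_1)=P_1U',\qquad\eta(V_1)=P_1V',$$
and each $\eta(x)$ is a suffix of $\theta(x)$. Initially $\eta=\theta$. While $P_1$ is nonempty, erase a leading variable with empty image, or cancel equal leading symbols. If neither applies, extend a leading variable whose image is at least as long as that of the other leading symbol. Remove the cancelled prefix from its image. All remaining variables stay shared.

We must check that the cancelled image is always a prefix of $P_1$. Suppose both leading symbols are variables with images longer than $P_1$. They differ, because $U'$ and $V'$ begin differently. The left one has image $P_1u$, where $u$ is a nonempty prefix of $U'$. Its other occurrence makes $P_1u$ a factor of $V'$. Likewise, $P_1$ is a factor of $U'$. So the last symbol of $P_1$ and the first symbol of $u$ occur in both $U'$ and $V'$. They are therefore adjacent variables in $V'$, which is impossible.

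The process ends with $P_1$ empty. Each $\eta(x)$ is then a common factor of $U'$ and $V'$, so it is empty or a single variable. All variables occur in $U'$. Hence none was erased or cancelled, and each $\eta(x)$ is one symbol. By (6), $\eta(x)=x$.

The path thus consists of shared extensions, ends at $(U',V')$, and has composed substitution $\theta$. Deleting the markers and restoring the original names gives the required path from $H$ to $K$. ∎

## 6 Conclusion and future work

Satisfiable quadratic equations with a linear side have solutions of polynomial length. Within each SCC of their Nielsen graphs, the size of the composed substitution can be kept polynomial as well. Allowing a third occurrence of each variable makes exponential solutions unavoidable for some equations with a linear side.

The correct exponent in Theorem 1 remains unknown. We also do not settle the conjecture of Robson and Diekert for systems, or for quadratic equations with repeated variables on both sides. In the latter case, the repeated variables need not be short, and the reduction in Section 3.2 no longer applies. A first question is whether the subclasses with few $R$-operations studied in [13] have solutions of polynomial length.
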